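# On Random Bits and Adaptivity in Kernel-Based Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a quadrature algorithm can save random bits by drawing randomness from the integrand, when the integrand is a worst-case function observed without noise. For the Matérn-$\nu$ RKHS on $[0,1]^d$, we determine the best mean absolute error attainable with $T$ queries and $b$ random bits, for all $\nu$, $d$ and $b$. For non-adaptive algorithms, each bit reduces the error by a factor of $\sqrt2$ until the optimal randomized rate is reached. For adaptive algorithms, up to logarithmic factors in the overall error, each bit reduces it by a factor of $2^{\min\{1,\,\nu/d+1/2\}}$. Thus adaptivity, which does not improve the rate with no randomness or with unlimited randomness, gives a polynomial improvement in between. For $\nu\ge d/2$, it halves the number of bits needed for the optimal rate, and the gap in error reaches $T^{1/4-o(1)}$.

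## 1 Introduction

*Bayesian quadrature* (BQ) [15, 18] uses a kernel model and $T$ queries to a black-box function $f$ to estimate
$$I(f)=\int f(x)p(x)\,dx$$
for a given density $p$. For the Matérn-$\nu$ kernel, the best deterministic error is $\Theta(T^{-\frac\nu d-\frac12})$, and randomization lowers this to $\Theta(T^{-\frac\nu d-1})$ [1, 17].

Our starting point is a pair of observations by Cai, Lam and Scarlett [5], who studied this problem with noise. First, a non-adaptive algorithm matches their lower bound for adaptive ones, so there is no adaptivity gap. Second, they explain that determinism is hardly a restriction under noise, because an algorithm can use the far-out digits of its observations as coin flips (see also [19]).

The second observation relies on adaptivity, and it suggests a question: *without noise, can the observed values of $f$ still stand in for random bits?* A negative answer seems likely. The adversary knows the algorithm and controls every digit, and for algorithms with no random bits, adaptivity is provably useless [2]. We show that the answer nevertheless becomes positive once the algorithm has a few true random bits, and we determine how many it can save.

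### 1.1 Overview of Contributions

Throughout the paper, we write
$$\alpha=\frac\nu d+\frac12,\qquad \beta=\min\{1,\alpha\},$$
so that the two classical rates are $T^{-\alpha}$ and $T^{-\alpha-\frac12}$, and $\beta>\frac12$.

**Adaptive Algorithms.** Our main result is that the best average-case error with $b$ random bits is $\tilde\Theta\big(T^{-\alpha}(2^{-\beta b}+T^{-\frac12})\big)$. Two batches of queries suffice. At constant confidence, and for $b$ up to a constant multiple of $\log T$, the same algorithm nearly matches the best deterministic algorithm with $2^bT$ queries.

**Non-Adaptive Algorithms.** Without adaptivity, the best error is $\Theta\big(T^{-\alpha}(2^{-b/2}+T^{-\frac12})\big)$, even if nonlinear estimates are allowed. Noise of variance $\sigma^2$ adds $\Theta(\sigma T^{-\frac12})$.

**A Summation Algorithm.** The main tool is an algorithm for summing a vector from few of its entries. To make a sample misleading, the adversary must correlate the input with that sample, and the runs of the algorithm with other seeds can detect this correlation. We let each run encode a message in its choice of sample, so that fooling the run delivers its message. The messages are designed so that very few seeds can be fooled at once.

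### 1.2 Related Work

| | Average-case error | Error at constant confidence | Bits for the optimal rate |
|---|---|---|---|
| **Non-adaptive** | $\Theta\big(T^{-\alpha}(2^{-b/2}+T^{-1/2})\big)$ | $\Theta(T^{-\alpha}2^{-b/2})$ | $\log_2T$ |
| **Adaptive** | $\tilde\Theta\big(T^{-\alpha}(2^{-\beta b}+T^{-1/2})\big)$ | $\tilde\Theta(T^{-\alpha}2^{-\alpha b})$ | $\max\{\frac12,\frac d{2\nu+d}\}\log_2T$ |

*Table 1: Our noiseless results. The constant-confidence column is for the range of $b$ in Corollary 2. The last column is in the sense of Corollary 3, and may be compared with the $(2+d)\log_2T$ bits used in [12].*

**Integration with Few Random Bits.** The closest work is by Heinrich, Novak and Pfeiffer [12]. They attain the optimal randomized rate on Sobolev classes with a non-adaptive algorithm using $(2+d)\log_2T$ bits. They also show that $\Omega(\log T)$ bits are necessary, by comparison with a deterministic algorithm that runs every seed. Heinrich [10] extends this lower bound to adaptive algorithms. These results fix the number of bits up to a constant factor, and do not separate the two types of algorithm. Recent work on BQ and randomized kernel quadrature includes [3, 15]. We are not aware of a previous sharp trade-off between $b$ and the error.

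**Adaptivity Gaps.** Heinrich [11] showed that adaptivity can help randomized integration on certain mixed-norm classes, with unlimited randomness. The gap found here has a different origin: it occurs on a Hilbert space ball, and disappears when randomness is unlimited.

**Samplers and Derandomization.** Estimating the mean of $N$ bounded numbers from $q$ queries requires $\log_2(N/q)-O(1)$ random bits [6]. Averaging samplers of accuracy $\varepsilon$ pay a further $2\log_2(1/\varepsilon)$, the entropy loss of extractors [20]; see [22] for recent work on samplers. Our non-adaptive lower bound is an analog of this loss, and our adaptive algorithm avoids it. Taking randomness from the input is a known method of derandomization [8, 21], where the guarantee holds for *most* inputs. Our guarantees hold for every input.

**Existing Techniques.** We use the standard multilevel reduction from integration to summation (e.g., see [12]), medians over correlated seeds [4], and the idea of hard-wiring a few random runs [6, 16]. Our rule for choosing messages is in the spirit of strategies for hat-guessing games [9].

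## 2 Problem Setup

We use the model of [5]. Let $D=[0,1]^d$, let $\mathcal H$ be the RKHS of the Matérn-$\nu$ kernel on $D$ with $\nu>0$ and a fixed length-scale, and let $\mathcal H(B)$ be its ball of radius $B$. The density $p$ is known and bounded by $p_{\max}\ge1$. A query at $x_t$ returns $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma\in[0,1]$. When $\sigma$ is omitted, it is zero.

A *$b$-bit algorithm* draws a uniform *seed* $\omega\in[M]=\{1,\dots,M\}$, where $M=2^b$, and then proceeds deterministically, making at most $T$ queries. It is *non-adaptive* if the query points depend on $\omega$ but not on the observations. The output $\hat I$ is any measurable function of the seed and the observations. The function $f$ may depend on the entire algorithm, but not on the seed.

We consider two criteria, with subscripts "ad" and "na" for adaptive and non-adaptive algorithms:

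- **Average-Case Error:** $\mathcal E(T,b,\sigma)=\sup_p\inf_{\rm alg}\sup_{f\in\mathcal H(B)}\mathbb E|\hat I-I(f)|$. This is the criterion of [5].
- **Constant-Confidence Error:** For fixed $\delta\in(0,\frac12)$, we define $\mathcal E^\delta(T,b)$ in the same way, replacing the expectation by the least $\varepsilon$ with $\mathbb P[|\hat I-I(f)|>\varepsilon]\le\delta$.

Asymptotic statements are for $T\to\infty$, uniformly in $b$ and $\sigma$, with all other parameters constant. A tilde hides powers of $\log T$. We count only queries and random bits, and place no limit on computation.

## 3 Lower Bounds

We begin with the limits on both types of algorithm.

**Theorem 1** *(Lower Bounds with $b$ Random Bits).* *The following hold even for $p=1$.*

1. *For non-adaptive algorithms,*
$$\mathcal E_{\rm na}(T,b,\sigma)=\Omega\big(T^{-\alpha}(2^{-b/2}+T^{-\frac12})+\sigma T^{-\frac12}\big),\qquad \mathcal E^\delta_{\rm na}(T,b)=\Omega(T^{-\alpha}2^{-b/2}).$$
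2. *For adaptive algorithms,*
$$\mathcal E_{\rm ad}(T,b)=\Omega\big(T^{-\alpha}(2^{-\beta b}+T^{-\frac12})\big),\qquad \mathcal E^\delta_{\rm ad}(T,b)=\Omega\big((2^bT)^{-\alpha}\big).$$

### 3.1 Proof of Theorem 1

The terms $T^{-\alpha-\frac12}$ and $\sigma T^{-\frac12}$ are lower bounds even with unlimited randomness; see Appendix A and [5, Thm. 1]. For the other terms, we use the following consequence of Lemma 1 in Appendix A. For every set $X\subset D$ of at most $n$ points, some $f_X\in\mathcal H(B)$ vanishes on $X$ and has $I(f_X)\ge cn^{-\alpha}$.

**Non-adaptive algorithms.** Let $X_\omega$ be the query set of seed $\omega$. Choose a constant $A$ with $\frac12-A^{-2}>\delta$, take independent uniform signs $\xi_\omega$, and set
$$f=\frac1{A\sqrt M}\sum_{\omega=1}^M\xi_\omega f_{X_\omega}.$$
Since $\mathbb E\|f\|_{\mathcal H}^2\le B^2/A^2$, we have $\mathbb P[f\notin\mathcal H(B)]\le A^{-2}$.

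The observations under seed $\omega$ do not depend on $\xi_\omega$. Flipping this sign changes $I(f)$ by at least $2\varepsilon$, where $\varepsilon=cT^{-\alpha}/(A\sqrt M)$. The error is therefore at least $\varepsilon$ with probability at least $\frac12$. Hence, for some fixed signs, $f$ lies in $\mathcal H(B)$ and the error is at least $\varepsilon$ with probability at least $\frac12-A^{-2}>\delta$. This gives both bounds.

**Adaptive algorithms.** Fix $q$ seeds, and let $X$ contain all points that they query on the zero function. Each of these seeds gives the same output on $f_X$ and $-f_X$. For one of the two functions, we thus have
$$\mathbb P\big[|\hat I-I(f)|\ge c(qT)^{-\alpha}\big]\ge\frac q{2M}.\tag{1}$$
Taking $q=M$, as in [10, 12], gives $\Omega((MT)^{-\alpha})$ under both criteria. Taking $q=1$ gives average-case error $\Omega(T^{-\alpha}/M)$. ∎

The case $q=1$ of (1) also shows that the root mean square error is always $\Omega(T^{-\alpha}2^{-b/2})$. The improvements below therefore cannot be seen under that criterion.

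## 4 Upper Bounds

In this section, we show that the average-case bounds of Theorem 1 are tight, up to logarithmic factors in the adaptive case. The proofs are given in Appendices B and C.

Split $D$ into $N_j=2^{jd}$ equal cubes. Let $P_jf$ be the piecewise polynomial of coordinate degree $\lceil\nu+\frac d2\rceil$ that interpolates $f$, in each cube, on a rescaled copy of a fixed interior tensor grid. Define $v^{(j)}\in\mathbb R^{N_j}$, indexed by the cubes $C$, by
$$v^{(j)}_C=\int_Cp\,(P_{j+1}f-P_jf).$$
Each entry can be computed from $O(1)$ queries. Writing $S(v)$ for the sum of the entries of $v$, we have $S(v^{(j)})=I(P_{j+1}f)-I(P_jf)$. Appendix A shows that $\|v^{(j)}\|_2\le\gamma_j:=c_0N_j^{-\alpha-\frac12}$ on $\mathcal H(B)$, for a constant $c_0$.

> **Algorithm 1: Multilevel integral estimation**
>
> **Input:** Function $f$, seed $\omega$, levels $j_0\le j_1$.
> 1. Compute $I(P_{j_0}f)$.
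> 2. For $j_0\le j<j_1$, run Algorithm 2 on $v^{(j)}/\gamma_j$ with the same seed $\omega$, obtaining $\hat S_j$.
> 3. Output $\hat I=I(P_{j_0}f)+\sum_j\gamma_j\hat S_j$.

Algorithm 2 sums a vector of length $N=\rho n$ using $\tilde O(n)$ entries. Its coordinates are divided into $\rho$ *regions* of length $n$. There are $\rho$ deterministic procedures, which we call *scouts*, and the seed activates only a few of them. The algorithm stores a large collection of sampling tables, each labeled by a scout, a *message* and a *tag*. A tag is an integer, and a message is a short list of tags.

A scout first reads its own small part of the input, and flags every table that performs badly there. Its messages list the tags of flagged tables. Its own tag is chosen to appear in none of the messages of flagged tables. It then samples using the tables labeled by these choices.

To see why this helps, suppose that scouts $i$ and $j$ each flag a table that the other uses. Then the message of $j$ contains the tag of $i$. But $i$ has flagged the table carrying this message, and so has avoided every tag in it, which is a contradiction. We arrange that almost any two fooled scouts would be in this position.

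> **Algorithm 2: Two-batch summation** (full definitions in Appendix B)
>
> **Input:** Vector $v\in\mathbb R^N$, seed $\omega\in[M]$.
> 1. For $t=1,\dots,R$, where $R=2\log_2M+3$:
>    - Map $\omega$ to a scout and a row number, $(j,h)=\pi_t(\omega)$.
>    - *First batch:* read the blocks owned by $j$. Compute its tag $\phi_j$ and its message $\mu_{j,G}$ for each region $G$.
>    - *Second batch:* in each region $G$, read the entries in row $h$ of the table $(j,\mu_{j,G},\phi_j)$. Form the estimate $Z_{j,h}$ in (5).
> 2. Output the median $\hat S$ of the $R$ estimates, clipped to $[-\sqrt N,\sqrt N]$.

**Theorem 2** *(Summation with Few Seeds).* *Let $1\le\rho\le M\le n$ be powers of two, with $n$ above an absolute constant, and let $N=\rho n$. The tables and maps in Algorithm 2 can be fixed so that it reads $O(n\log^9n)$ entries and has the following property. For every $v$ with $\|v\|_2\le1$, there is a set $\Omega_v$ of fewer than $\rho$ seeds such that*
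$$\frac1M\sum_{\omega\notin\Omega_v}|\hat S-S(v)|=O(\log^6n)\cdot\rho\Big(1+\frac{N^{1/4}}{\sqrt M}\Big).$$

The size of $\Omega_v$ is optimal up to logarithmic factors whenever the error bound is $o(\sqrt N/M)$. More generally, any group of seeds that together read at most half of the entries can be fooled as in (1).

For example, take $M=\Theta(\rho)$. The theorem then estimates the mean of $N$ bounded numbers to accuracy $\tilde O(N^{1/4}/\sqrt n)$ with constant confidence, using only $\log_2(N/n)+O(1)$ bits. For quadrature, it gives the following.

**Corollary 1** *(Average-Case Adaptive Upper Bound).* *For all $b\ge0$, Algorithm 1 attains*
$$\mathcal E_{\rm ad}(T,b)=\tilde O\big(T^{-\alpha}(2^{-\beta b}+T^{-\frac12})\big).$$

**Corollary 2** *(Constant-Confidence Adaptive Upper Bound).* *For all $b\ge0$, Algorithm 1 attains*
$$\mathcal E^\delta_{\rm ad}(T,b)=\tilde O\big(T^{-\alpha}(2^{-\alpha b}+T^{-\frac14}2^{-b/2}+T^{-\frac12})\big).$$
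*In particular, $\mathcal E^\delta_{\rm ad}(T,b)=\tilde\Theta((2^bT)^{-\alpha})$ for $b\le\min\{\frac d{4\nu},\frac d{2\nu+d}\}\log_2T$.*

In this range, a single run is nearly as accurate as if it had seen the queries of all $2^b$ runs.

For non-adaptive algorithms, it suffices to hard-wire $2^b$ draws of the Monte Carlo stage in the meta-algorithm of [5].

**Theorem 3** *(Average-Case Non-Adaptive Upper Bound).* *For all $b\ge0$,*
$$\mathcal E_{\rm na}(T,b,\sigma)=O\big(T^{-\alpha}(2^{-b/2}+T^{-\frac12})+\sigma T^{-\frac12}\big).$$

By Markov's inequality, the noiseless bound also holds at constant confidence. Comparing Corollary 1 and Theorem 3 with Theorem 1 immediately gives the following.

**Corollary 3** *(Number of Random Bits).* *Without noise, the number of bits necessary and sufficient for average-case error $\tilde O(T^{-\frac\nu d-1})$ is, up to an additive $O(\log\log T)$,*
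$$\log_2T\ \ \text{(non-adaptive)},\qquad \max\Big\{\frac12,\frac d{2\nu+d}\Big\}\log_2T\ \ \text{(adaptive)}.$$

Thus adaptivity saves a constant fraction of the bits for every $\nu>0$. If $\nu\ge\frac d2$ and $b=\lceil\frac12\log_2T\rceil$, the adaptive error is $\tilde\Theta(T^{-\frac\nu d-1})$ and the non-adaptive error is $\Theta(T^{-\frac\nu d-\frac34})$.

## 5 Conclusion

We have characterized the trade-off between random bits and average-case error for Matérn quadrature, and found that a worst-case integrand can replace up to half of the random bits. The result is information-theoretic: our tables are non-explicit, and the logarithmic factors are large. It would be of interest to find an efficient construction and to remove these factors. The constant-confidence error also remains undetermined for $\nu>\frac d2$ and $\frac d{4\nu}\log_2T<b<\frac12\log_2T$.

# Supplementary Material

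## A Standard Facts on the Matérn RKHS

Let $s=\nu+\frac d2=\alpha d$. The space $\mathcal H$ equals the Sobolev space $H^s(D)$, with equivalent norms [5, Lem. 1].

**Lemma 1** *(Bump Functions).* *There is $c>0$ such that, for every $n\ge1$, there are at least $2n$ functions $g_i$ with disjoint supports and a common integral $\int g_i\ge cn^{-\alpha-1}$, for which $\sum_ia_ig_i\in\mathcal H(B)$ whenever all $|a_i|\le1$.*

**Proof.** Split $D$ into cubes of side $h=1/\lceil(2n)^{1/d}\rceil$. Inside each, place a rescaled copy of a fixed smooth non-negative bump, with height $c'h^s$. Any sum $g=\sum_ia_ig_i$ has $\|g\|_{L^2}=O(c'h^s)$ and $\|g\|_{H^m}=O(c'h^{s-m})$ for $m=\lceil s\rceil$. Hölder's inequality in the Fourier domain gives
$$\|g\|_{H^s}\le\|g\|_{L^2}^{1-s/m}\|g\|_{H^m}^{s/m}=O(c').$$
A small constant $c'$ therefore suffices, and each integral is $\Theta(h^{s+d})$. ∎

Summing the bumps whose supports miss $X$ gives the function $f_X$ of Section 3.1. The lemma also gives the bound of [1] for every $\nu>0$. Take $n=T$ and independent uniform signs $a_i$. Given the algorithm's randomness, the noise and the signs of the queried bumps, at least $T$ signs remain independent and uniform. Khintchine's inequality then gives error $\Omega(\sqrt T\cdot T^{-\alpha-1})$.

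**Lemma 2** *(Local Interpolation).* *Summing over the $N_j$ cubes $C$ of level $j$, we have*
$$\sum_C\|f-P_jf\|_{L^\infty(C)}^2=O\big(N_j^{1-2\alpha}\|f\|_{\mathcal H}^2\big).$$

**Proof.** Let $|f|_{s,C}$ be the top-order Sobolev seminorm on $C$, in the Slobodeckij form if $s$ is not an integer. The operator $P_0$ is bounded in the supremum norm and reproduces polynomials of degree less than $s$. The Sobolev embedding and the Bramble–Hilbert lemma [7] give
$$\|f-P_0f\|_\infty\lesssim\inf_{\deg g<s}\|f-g\|_{H^s(D)}\lesssim|f|_{s,D}.$$
On a cube of side $h=2^{-j}$, rescaling turns the right-hand side into $h^{s-d/2}|f|_{s,C}$. Square this bound and use $\sum_C|f|_{s,C}^2\le|f|_{s,D}^2$. ∎

For $f\in\mathcal H(B)$, it follows that
$$\|f-P_jf\|_\infty=O(N_j^{\frac12-\alpha}),\qquad\|f-P_jf\|_{L^2}=O(N_j^{-\alpha}).\tag{2}$$
Moreover,
$$|v_C^{(j)}|\le p_{\max}N_j^{-1}\big(\|f-P_jf\|_{L^\infty(C)}+\|f-P_{j+1}f\|_{L^\infty(C)}\big),$$
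so Lemma 2 at levels $j$ and $j+1$ gives $\|v^{(j)}\|_2\le c_0N_j^{-\alpha-\frac12}$.

## B Proof of Theorem 2 (Summation with Few Seeds)

**Step 1: Parameters.** Set
$$\Lambda=1+\log_2N,\qquad\eta=\frac1{24\Lambda},\qquad K=48\Lambda^2,\qquad\kappa=\big\lceil\sqrt{n/\rho}\,\big\rceil,\qquad k=4\Lambda K^2\eta^{-2}\kappa,$$
$$L=\frac M\rho,\qquad\ell=L+3k\Lambda,\qquad u=\sqrt{\ell/L},\qquad\lambda=\frac1{\rho u}.$$
If $\rho\le K$, we read the entire vector and are done, so assume that $\rho>K$. We have $\Lambda=O(\log n)$, $2N\le e^\Lambda$, $k=O(\Lambda^7\kappa)$ and $\rho\kappa\le2\sqrt N\le2n$. Consequently,
$$1\le u=O(\Lambda^4)\big(1+N^{1/4}M^{-1/2}\big).\tag{3}$$

For $m=0,\dots,\log_2n$, partition $[N]$ into consecutive intervals of length $n2^{-m}$, called *level-$m$ blocks*. There are at most $\Lambda$ levels and fewer than $2N$ blocks. The $\rho$ blocks of level $0$ are the regions. We write $w_Q$ for the vector $w$ with all entries outside $Q$ set to zero.

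A *label* is a triple $a=(j,\mu,\phi)$, consisting of a scout $j\in[\rho]$, a message $\mu\subseteq[N^2]$ with $|\mu|\le k$, and a tag $\phi\in[N^2]$. There are at most $N^3(N^2+1)^k\le e^{3k\Lambda}$ labels. Each label has a *table* with $L$ rows $U_{a,1},\dots,U_{a,L}\subseteq[N]$. Define the error of a row and the average error of a table by
$$e_{a,h}(w)=\sum_{r=1}^Nw_r\big(\rho\mathbf 1\{r\in U_{a,h}\}-1\big),\qquad\Delta_a(w)=\frac1L\sum_{h=1}^L|e_{a,h}(w)|.$$

**Step 2: Fixing the ingredients.** The next three lemmas use the probabilistic method. The objects that they produce are fixed once and for all, and are known to the adversary.

We use Talagrand's inequality in the following form [13, Thm. 1.1]. Let $X_i$ be independent, and let $Y=\sup_w\sum_ig_{i,w}(X_i)$ over a countable index set. Suppose that all summands are centered and bounded by $\theta$ in absolute value, and that each sum has variance at most $V$. Then, for $x>0$,
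$$\mathbb P[Y\ge\mathbb EY+x]\le\exp\Big(-\frac{x^2}{2V+4\theta\,\mathbb EY+3\theta x}\Big).$$
By continuity, it also applies to the finite-dimensional index sets below.

**Lemma 3** *(Tables).* *The tables can be chosen so that:*

1. *$|U_{a,h}\cap G|\le2n/\rho+4k\Lambda$ for all $a$, $h$ and all regions $G$.*
2. *For every block $Q$, and every $w$ supported on $Q$ with $\|w\|_\infty\le\lambda$ and $\|w\|_2^2\le1/\rho$, at most $\rho|Q|\,\|w\|_2^2/\ell$ labels satisfy $\Delta_a(w)>10u$.*

**Proof.** Put each coordinate in each row independently with probability $1/\rho$. Since $\mathbb E\exp|U_{a,h}\cap G|\le e^{2n/\rho}$, the first property fails with probability at most $e^{3k\Lambda}L\rho\,e^{-4k\Lambda}=o(1)$.

Suppose that the second property fails for $Q$ and $w$, and let $q\ge1$ be the number of offending labels. Then $w$ belongs to
$$\mathcal W=\Big\{w'\text{ supported on }Q:\ \|w'\|_\infty\le\lambda,\ \|w'\|_2^2\le\min\Big\{\frac1\rho,\frac{q\ell}{\rho|Q|}\Big\}\Big\}.$$
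Hence, for some $q$ distinct labels and some signs $\xi_{a,h}$,
$$Y:=\sup_{w'\in\mathcal W}\sum_{a,h}\xi_{a,h}e_{a,h}(w')>10qLu.$$

Now fix $Q$, $q$, the labels and the signs. The sum is the inner product of $w'$ with a random vector in $\mathbb R^Q$, whose coordinates are centered with variance at most $qL\rho$. By Cauchy–Schwarz,
$$\mathbb EY\le\sqrt{\frac{q\ell}{\rho|Q|}}\sqrt{qL\rho|Q|}=qLu.$$
The summands indexed by $(a,h,r)$ are independent, and we may take $\theta=\rho\lambda=1/u$ and $V=qL$. With $x=9qLu$, we obtain
$$\mathbb P[Y>10qLu]\le\exp\Big(-\frac{81q^2L^2u^2}{33qL}\Big)\le e^{-2q\ell}.$$
There are at most $(e^{3k\Lambda}2^L)^q\le e^{q\ell}$ choices of labels and signs. The second property thus fails with probability at most $2N\sum_{q\ge1}e^{-q\ell}=o(1)$. ∎

**Lemma 4** *(Ownership).* *Each block can be assigned a set of scouts, called its owners, so that:*

1. *Every block has at most $2K$ owners.*
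2. *Every scout owns at most $2K2^m$ blocks of level $m$.*
3. *For any $\rho$ distinct blocks of the same level, at most $\eta\rho$ scouts own none of them.*

**Proof.** Let each scout own each block independently with probability $K/\rho$. By the Chernoff bound, the first two properties fail with probability at most $(2N+\rho\Lambda)e^{-K/3}=o(1)$. A given set of more than $\eta\rho$ scouts misses $\rho$ given blocks with probability at most $e^{-K\eta\rho}=e^{-2\Lambda\rho}$. So the third property fails with probability at most $\Lambda N^\rho2^\rho e^{-2\Lambda\rho}\le\Lambda e^{-\Lambda\rho}=o(1)$. ∎

**Lemma 5** *(Seed Maps).* *For $R=2\log_2M+3$, there are bijections $\pi_1,\dots,\pi_R:[M]\to[\rho]\times[L]$ with the following property. For every $W\subseteq[\rho]$ with $|W|\le\rho/8$, fewer than $\rho$ seeds $\omega$ have $\pi_t(\omega)\in W\times[L]$ for at least half of the indices $t$.*

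**Proof.** Take independent uniform bijections. Such a bijection maps $q$ specified seeds into $W\times[L]$ with probability at most $8^{-q}$. Take a union bound over $W$, over sets of $\rho$ seeds, and over the offending indices $t$ for each seed. The failure probability is at most
$$2^\rho M^\rho2^{R\rho}8^{-R\rho/2}=(2M2^{-R/2})^\rho<1.\qquad∎$$

**Step 3: Messages and tags.** Fix $v$ with $\|v\|_2\le1$, and set $z_r=v_r\mathbf 1\{|v_r|\le\lambda\}$. Then $\|z\|_2\le1$ and $|S(v)-S(z)|\le1/\lambda=\rho u$.

Call a block $Q$ *heavy* if $\|z_Q\|_2^2>1/\rho$. Define its set of *flagged* labels by $F(Q)=\emptyset$ if $Q$ is heavy, and otherwise by
$$F(Q)=\{a:\Delta_a(z_Q)>10u\}.$$
This set is determined by the entries in $Q$. By Lemma 3, together with $\ell\ge\kappa$ and $n\le\rho\kappa^2$,
$$\sum_{Q\text{ of level }m}|F(Q)|\le\frac{\rho n2^{-m}}\ell\le\rho^2\kappa2^{-m}.\tag{4}$$

For scouts $j$ and $i$, let $\Phi_m(j,i)$ be the set of tags $\phi$ such that $(i,\mu,\phi)\in F(Q)$ for some $\mu$ and some level-$m$ block $Q$ owned by $j$. Call the ordered pair $(j,i)$ *overfull at level $m$* if
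$$|\Phi_m(j,i)|>k_m:=2K\eta^{-2}\kappa2^{-m}.$$
By (4) and Lemma 4, we have $\sum_{j,i}|\Phi_m(j,i)|\le2K\rho^2\kappa2^{-m}=\eta^2\rho^2k_m$. So at most $\eta^2\rho^2$ pairs are overfull at each level.

Scout $j$ makes the following choices.

- **Messages.** For each region $G$, the message $\mu_{j,G}$ is the union of $\Phi_m(j,i)$ over all $(m,i)$ such that $i$ owns a level-$m$ block inside $G$ and $(j,i)$ is not overfull at level $m$.
- **Tag.** The tag $\phi_j$ is the least element of $[N^2]$ that lies in no message of a label flagged on a block owned by $j$.

Both choices are valid. At most $2K2^m$ scouts own a level-$m$ block inside $G$, so $|\mu_{j,G}|\le\sum_m2K2^mk_m\le k$. By (4), the number of forbidden tags is at most $2k\rho^2\kappa=O(\Lambda^7N)$, which is less than $N^2$ for large $n$. Both choices depend on $v$ only through the blocks owned by $j$.

For a block $Q$ inside the region $G$, write $a_j(Q)=(j,\mu_{j,G},\phi_j)$. The estimate of scout $j$ with row $h$ is
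$$Z_{j,h}=\rho\sum_G\ \sum_{r\in U_{a_j(G),h}\cap G}z_r.\tag{5}$$
This completes the definition of Algorithm 2. For each $t$, the first batch reads at most $2K\Lambda n$ entries by Lemma 4. The second reads at most $2n+4k\Lambda\rho=O(\Lambda^8n)$ entries by Lemma 3. The total is $O(n\log^9n)$.

**Step 4: Few scouts are fooled.** Call a block $Q$ *bad for $j$* if $a_j(Q)\in F(Q)$. Let $W_m$ be the set of scouts having at least $\rho$ bad blocks of level $m$, and let $W=\bigcup_mW_m$.

**Lemma 6.** *For every input $v$ with $\|v\|_2\le1$, we have $|W|\le\rho/8$.*

**Proof.** Fix $m$, and say that $i$ *hears* $j$ if $i$ owns a level-$m$ block that is bad for $j$. We claim that if $i$ and $j$ (possibly equal) hear each other, then $(j,i)$ is overfull at level $m$.

Suppose that it is not. Since $j$ hears $i$, we have $\phi_i\in\Phi_m(j,i)$. Since $i$ hears $j$, scout $i$ owns a level-$m$ block $Q$, inside some region $G$, with $(j,\mu_{j,G},\phi_j)\in F(Q)$. The definition of messages then gives
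$$\phi_i\in\Phi_m(j,i)\subseteq\mu_{j,G}.$$
But $\mu_{j,G}$ is the message of a label flagged on a block owned by $i$. The definition of tags gives $\phi_i\notin\mu_{j,G}$, a contradiction. This proves the claim.

By Lemma 4, each $j\in W_m$ is heard by all but at most $\eta\rho$ scouts. By the claim, each ordered pair in $W_m\times W_m$ either is overfull or has a member who does not hear the other. Therefore,
$$|W_m|^2\le\eta^2\rho^2+2\eta\rho|W_m|.$$
This gives $|W_m|\le3\eta\rho$, and summing over the levels gives $|W|\le3\eta\rho\Lambda=\rho/8$. ∎

**Step 5: The other scouts are accurate.** Fix $j\notin W$, and call a block *active* if it is heavy or bad for $j$. Each level has fewer than $\rho$ heavy blocks and fewer than $\rho$ bad ones.

No singleton block is active. It is not heavy because $\lambda^2\le1/\rho$, and it has no flagged labels because $\Delta_a(z_{\{r\}})\le\rho\lambda\le1$. The maximal inactive blocks therefore partition $[N]$. Each is either a region or one half of an active block, so there are at most $4\rho\Lambda$ of them.

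Each block $Q$ of this partition is neither heavy nor bad for $j$, so $\Delta_{a_j(Q)}(z_Q)\le10u$. Since $Z_{j,h}-S(z)=\sum_Qe_{a_j(Q),h}(z_Q)$, it follows that
$$\frac1L\sum_{h=1}^L|Z_{j,h}-S(z)|\le40\rho\Lambda u\qquad(j\notin W).\tag{6}$$

**Step 6: Taking the median.** Let $\Omega_v$ consist of the seeds with $\pi_t(\omega)\in W\times[L]$ for at least half of the indices $t$. Lemmas 5 and 6 give $|\Omega_v|<\rho$.

For any other seed, more than half of the $R$ estimates come from scouts outside $W$, and the median lies between the smallest and largest of these. Its distance from $S(z)$ is thus at most
$$\sum_{t=1}^R\mathbf 1\{\pi_t(\omega)\notin W\times[L]\}\,\big|Z_{\pi_t(\omega)}-S(z)\big|.$$
Since each $\pi_t$ is a bijection, (6) bounds the average of this quantity over all seeds by $40R\rho\Lambda u$. Replacing $S(z)$ by $S(v)$ adds at most $\rho u$. Clipping cannot increase the error, because $|S(v)|\le\sqrt N$. The result is $O(\Lambda^2\rho u)$, and (3) completes the proof. ∎

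## C Proofs of the Quadrature Upper Bounds

### C.1 Proofs of Corollaries 1 and 2 (Adaptive Algorithms)

Let $n=N_{j_0}$ be the largest power of $2^d$ not exceeding $T/\log^{11}T$. Discarding bits if necessary, take $M=\min\{2^b,n\}$. Put $\rho_j=N_j/n$, and let $j_1\ge j_0$ be the least index with $\rho_{j_1}>\delta M/4$. For Corollary 1, take $\delta=\frac14$.

Theorem 2 applies at each of the $O(\log n)$ levels $j_0\le j<j_1$. Algorithm 1 therefore uses $O(n\log^{10}n)$ queries, which is at most $T$ for large $T$. Let $\Omega_j$ be the exceptional set of seeds at level $j$. We have
$$I(f)=I(P_{j_0}f)+\sum_{j_0\le j<j_1}S(v^{(j)})+I(f-P_{j_1}f),$$
and the last term is $O((nM)^{-\alpha})$ by (2). Hence $|\hat I-I(f)|\le E_1+E_2$, where $E_2$ sums the absolute errors of the levels with $\omega\in\Omega_j$, and $E_1$ sums those of the other levels and the absolute value of the last term.

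By Theorem 2, the contribution of level $j$ to $\mathbb EE_1$ is
$$\tilde O\Big(N_j^{-\alpha-\frac12}\rho_j\big(1+N_j^{\frac14}M^{-\frac12}\big)\Big)=\tilde O\Big(n^{-\alpha}\big(\rho_j^{\frac12-\alpha}n^{-\frac12}+\rho_j^{\frac34-\alpha}n^{-\frac14}M^{-\frac12}\big)\Big).$$
Here $\rho_j^{\frac12-\alpha}\le1$ and $\rho_j^{\frac34-\alpha}\le1+M^{\frac34-\alpha}$. Since $M\le n$, we obtain
$$\mathbb EE_1=\tilde O\Big(n^{-\alpha}\big(M^{-\alpha}+n^{-\frac14}M^{-\frac12}+n^{-\frac12}\big)\Big).\tag{7}$$

Because of clipping, the error at level $j$ is always at most $2\gamma_j\sqrt{N_j}=2c_0N_j^{-\alpha}$. Thus
$$\mathbb EE_2\le2c_0n^{-\alpha}\sum_j\frac{\rho_j^{1-\alpha}}M=\tilde O(n^{-\alpha}M^{-\beta}),\qquad\mathbb P[E_2\ne0]\le\sum_j\frac{\rho_j}M\le\frac\delta2.\tag{8}$$

Recall that $n=\tilde\Theta(T)$. If $2^b>n$, then $M=n$ and every term involving $M$ in the expectation bounds is absorbed by $n^{-\frac12}$. Adding the two expectations and using $n^{-\frac14}M^{-\frac12}\le M^{-1}+n^{-\frac12}$ proves Corollary 1.

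By (8) and Markov's inequality, the error is at most $\frac2\delta\mathbb EE_1$ with probability at least $1-\delta$. With (7), this proves the bound in Corollary 2. Its first term dominates when $2^{b\nu/d}\le T^{\frac14}$ and $2^{\alpha b}\le T^{\frac12}$, which is the stated range. Theorem 1 gives the matching lower bound. ∎

### C.2 Proof of Theorem 3 (Non-Adaptive Algorithms)

Let $P=P_j$ be the finest interpolation operator that uses at most $T/2$ queries, so that $N_j=\Theta(T)$. Interpolating the noisy values gives $\hat f=Pf+\zeta$, where $\zeta$ is the interpolant of the noise and $\mathbb E\zeta(x)^2=O(\sigma^2)$ uniformly in $x$.

Draw $X=(x_1,\dots,x_n)$ independently from $p$, with $n=\lfloor T/2\rfloor$. As in [5], set
$$\hat I=I(\hat f)+\frac1n\sum_{t=1}^n\big(y_t-\hat f(x_t)\big).$$
Let $r_x\in\mathcal H$ represent the functional $f\mapsto(f-Pf)(x)$. Then $\hat I-I(f)=\langle e_X,f\rangle+\chi_X$, where
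$$e_X=\frac1n\sum_t(r_{x_t}-\mathbb Er_{x_t}),\qquad\chi_X=\frac1n\sum_t\big(\epsilon_t-\zeta(x_t)+I(\zeta)\big).$$
Independence and (2) give
$$\mathbb E\|e_X\|_{\mathcal H}^2=O(T^{-2\alpha}),\qquad\sup_{f\in\mathcal H(B)}\mathbb E\langle e_X,f\rangle^2=O(T^{-2\alpha-1}).$$
Conditioning on $\zeta$ gives $\mathbb E\chi_X^2=O(\sigma^2/T)$.

Now take independent copies $X_1,\dots,X_M$ of $X$ and independent uniform signs $\xi_\omega$. Symmetrization, followed by the contraction inequality for the 1-Lipschitz map $|\cdot|$ [14, Ch. 4], gives
$$\mathbb E\sup_{f\in\mathcal H(B)}\frac1M\sum_\omega|\langle e_{X_\omega},f\rangle|\le\sup_{f\in\mathcal H(B)}\mathbb E|\langle e_X,f\rangle|+2B\,\mathbb E\Big\|\frac1M\sum_\omega\xi_\omega e_{X_\omega}\Big\|_{\mathcal H}.$$
The right-hand side is $O(T^{-\alpha-\frac12}+T^{-\alpha}M^{-\frac12})$. The quantity $\frac1M\sum_\omega\mathbb E_{\rm noise}|\chi_{X_\omega}|$ does not depend on $f$, and has expectation $O(\sigma T^{-\frac12})$.

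Fix a realization of $X_1,\dots,X_M$ for which the sum of this quantity and the supremum on the left is at most its expectation. The non-adaptive algorithm that uses $X_\omega$ under seed $\omega$ attains the claimed bound. ∎
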